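# A Short Analysis of Greedy Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note revisits the greedy model averaging (GMA) algorithm of Dai and Zhang, whose regret against the best of $M$ regression models is $O(\ln M/n)$ with high probability. Their analysis sets up two uniform tail events, proves a separate theorem for the second stage, and starts a recursion from it. We replace this with one calculation. It bounds the regret by a constant plus a weighted sum of variables $Z_t$ with $\mathbb Ee^{Z_t}\le1$, one per stage, and convexity and Markov's inequality finish the proof. The algorithm, the prior and the range of parameters are unchanged, and no constant gets worse. The failure probability at a given stage drops from $2\delta$ to $\delta$, and a bound in expectation also follows.

## 1 Introduction

The setting is least squares regression with fixed design. We are given models $f_1,\dots,f_M\in\mathbb R^n$ and observe $y=g+\xi$, where the mean $g$ is arbitrary and, for some $\sigma>0$,

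$$\mathbb E\,e^{v^\top\xi}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^n. \tag{1}$$

Norms are Euclidean. Condition (1) covers $N(0,\sigma^2I)$ noise and independent sub-Gaussian noise. Let $k_*$ minimize $\|f_k-g\|$. The regret of $f\in\mathbb R^n$ is

$$R(f)=\frac1n\|f-g\|^2-\frac1n\|f_{k_*}-g\|^2 .$$

Exponential weights attain the optimal order $\ln M/n$ in expectation, but not with high probability [1, 4]. Audibert's STAR algorithm [1] closed this gap for random design. For fixed design, Dai and Zhang [5] modified the greedy scheme of Jones [7] to obtain GMA, and proved an optimal deviation bound for every prior and every stage $\ell\ge2$. Theirs is the only earlier proof of this bound that we know of.

The closest later arguments concern other estimators. Dai, Rigollet and Zhang [4] treat greedy methods with different step sizes. They combine a convergence analysis with an oracle inequality for approximate minimizers of the $Q$-aggregation criterion, which extends that of [8]. Bellec [3, Section 4] gives a very short argument for the exact minimizer of such a criterion. It relies on first-order optimality over the simplex, which a GMA iterate need not satisfy.

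Our aim is a simpler proof of the main result of [5], its Theorem 2. The two probabilistic tools are standard. One bounds a selected term by a prior-weighted sum, as in Barron and Cover [2]. The other adds exponential moment bounds by convexity in place of a union bound; see Grünwald, Pérez-Ortiz and Mhammedi [6, Proposition 7 and Remark 10]. Exponential moments are also used for aggregation in [3, 4, 8]. What we add is the observation that the terms produced by GMA already have the form these tools require, each at its own scale. No result from these papers is assumed.

## 2 Greedy Model Averaging

Algorithm 1 is the procedure of [5], with ties broken by any measurable rule. A model of prior weight zero is never selected and any bound against it is vacuous, so we take all $q_j>0$.

> **Algorithm 1: GMA.** The parameters are a prior $(q_j)$ with $\sum_jq_j=1$, and numbers $\nu\in(0,1)$ and $\lambda>0$. Put $\alpha^{(t)}=(t-1)/t$ and
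>
> $$(\mu^{(1)},c^{(1)})=(0,1),\qquad(\mu^{(2)},c^{(2)})=\Big(\frac1{20},\frac14\Big),$$
>
> $$(\mu^{(t)},c^{(t)})=\Big(\frac{\nu(t-1)}{t^2},\ \frac1{20\nu(1-\nu)(t-1)}\Big)\quad\text{for }t\ge3 .$$
>
> Start from $\hat f^{(0)}=0$. For $t=1,2,\dots$, let $\hat k^{(t)}$ minimize
>
> $$Q^{(t)}(j)=\big\|\alpha^{(t)}\hat f^{(t-1)}+f_j/t-y\big\|^2+\mu^{(t)}\big\|\hat f^{(t-1)}-f_j\big\|^2+\lambda c^{(t)}\ln(1/q_j),$$
>
> and set $\hat f^{(t)}=\alpha^{(t)}\hat f^{(t-1)}+f_{\hat k^{(t)}}/t$.

Throughout, $\lambda\ge40\sigma^2$ and $0<\delta<1$. The theorems are numbered as in [5], where each is stated with probability $1-2\delta$.

**Theorem 1** *With probability at least $1-\delta$,*

$$R(\hat f^{(2)})\le\frac\lambda n\Big[\frac34\ln\frac1{q_{k_*}}+\frac12\ln\frac1\delta\Big].$$

In [5] this result is needed to prove the next one. Here it is the case $\ell=2$ of the next one. Let $C_\ell=\sum_{t=1}^\ell t\,c^{(t)}$. For $\ell\ge2$,

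$$C_\ell=\frac32+\frac1{20\nu(1-\nu)}\sum_{t=3}^\ell\Big(1+\frac1{t-1}\Big)\le\frac{(\ell-2)+\ln(\ell-1)+30\nu(1-\nu)}{20\nu(1-\nu)} . \tag{2}$$

**Theorem 2** *For each $\ell\ge2$, with probability at least $1-\delta$,*

$$R(\hat f^{(\ell)})\le\frac{\lambda}{n\ell}\Big[C_\ell\ln\frac1{q_{k_*}}+\Big(C_\ell-\frac12\Big)\ln\frac1\delta\Big], \tag{3}$$

*and hence, by (2),*

$$R(\hat f^{(\ell)})\le\frac\lambda n\left[\frac{(\ell-2)+\ln(\ell-1)+30\nu(1-\nu)}{20\nu(1-\nu)\ell}\right]\ln\frac1{q_{k_*}\delta}. \tag{4}$$

*Moreover, $\mathbb E\,R(\hat f^{(\ell)})\le\frac{\lambda C_\ell}{n\ell}\ln(1/q_{k_*})$.*

Inequality (4) is the main bound of [5]. Form (3) explains its constant, which comes from averaging the penalty weights $\lambda t c^{(t)}$ over the stages.

Changing one line of the proof gives the comparison with the convex hull. Fix weights $w_k\ge0$ with sum one, and put

$$\bar f=\sum_kw_kf_k,\quad V=\sum_kw_k\|f_k-\bar f\|^2,\quad H=\sum_kw_k\ln\frac1{q_k},\quad B_\ell=\sum_{t=1}^\ell\Big(t\mu^{(t)}+\frac1t\Big).$$

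**Theorem 3** *For each $\ell\ge2$, with probability at least $1-\delta$,*

$$\|\hat f^{(\ell)}-g\|^2\le\|\bar f-g\|^2+\frac{B_\ell}\ell V+\frac\lambda\ell\Big[C_\ell H+\Big(C_\ell-\frac12\Big)\ln\frac1\delta\Big]. \tag{5}$$

*If $\delta<1/2$, then for each $\ell$ beyond a nonrandom threshold, with probability at least $1-2\delta$,*

$$\|\hat f^{(\ell)}-g\|^2\le\|\bar f-g\|^2+\nu V+\frac{\lambda}{20\nu(1-\nu)}\Big(H+\ln\frac1\delta\Big). \tag{6}$$

Divided by $n$, inequality (6) is the large-$\ell$ bound of [5] without its $O(1/\ell)$ remainder. The threshold depends on $V,H,\lambda,\nu$ and $\delta$.

The proof in [5] also yields one event of probability $1-2\delta$ that serves all stages. Appendix A.3 recovers this property, which is not needed for the statements above.

## 3 Comparison with the Original Proof

Three algebraic ideas come from [5]: comparing each greedy choice with $k_*$, eliminating the previous iterate from a sum of two squares, and measuring the second selected model from the first under the product prior. The simplification lies in how the noise is handled, and it removes three parts of the original argument.

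1. **The uniform tail events.** The original first bounds the noise along every $f_j-f_{k_*}$ and every $f_j-f_k$ by a norm times the square root of a logarithm. We estimate the tail of one scalar variable, at the last step.

2. **The tuned inequalities.** The original must then remove those square roots, using $2ab\le a^2/r+rb^2$ with parameters $r_1$, $r_2$ and $r_\ell$. Here no square roots arise, and the identities in (9) and (10) below replace these steps.

3. **The separate base case.** The original runs one chain of estimates for stage 2 and another for later stages, and joins them by a recursion. We sum one inequality that holds for every $t\ge1$. The exceptional constants of the first two stages enter only through (10).

## 4 Conclusion

The guarantees for GMA follow from a telescoping sum and one exponential moment bound. The confidence level plays no role until the last step, so one calculation gives the two-stage bound, the general bound and the bound in expectation. Averaging the comparison over $k$ extends it to the convex hull.

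## A Proofs

Multiply all vectors by $\sqrt{20/\lambda}$ and replace $\lambda$ by $20$. This multiplies every $Q^{(t)}$, and both sides of every bound, by the same factor. We may therefore assume

$$\lambda=20,\qquad 2\sigma^2\le1 .$$

Since $\alpha^{(1)}=\mu^{(1)}=0$, the starting point is irrelevant and the algorithm commutes with translations. We may thus place the origin at any nonrandom point. Define

$$Z(v,\pi)=2\xi^\top v-\|v\|^2+\ln\pi .$$

**Proposition 1** *Let $(v_i)$ be finitely many fixed vectors, with fixed positive weights $\pi_i$ summing to one. Then $\mathbb E\,e^{Z(v_I,\pi_I)}\le1$ for every random index $I$, however it depends on $\xi$.*

*Proof.* The selected term is at most the sum of all terms, and $\mathbb E\,e^{Z(v_i,\pi_i)}\le\pi_ie^{(2\sigma^2-1)\|v_i\|^2}\le\pi_i$ by (1). ∎

### A.1 Proof of Theorem 1 and Theorem 2

Place the origin at $f_{k_*}$, and write

$$h_t=f_{\hat k^{(t)}},\qquad p_t=q_{\hat k^{(t)}},\qquad \tau_t=20\,t\,c^{(t)},\qquad r(f)=\|f-y\|^2-\|y\|^2 .$$

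Then $\ell\hat f^{(\ell)}=h_1+\dots+h_\ell$ and $nR(f)=r(f)+2\xi^\top f$.

**Summing the greedy comparisons.** At stage $t\ge1$, abbreviate $m=\hat f^{(t-1)}$, $\alpha=\alpha^{(t)}$ and $\mu=\mu^{(t)}$. Since $t\,r(\alpha m)=(t-1)r(m)-\alpha\|m\|^2$, the inequality $tQ^{(t)}(\hat k^{(t)})\le tQ^{(t)}(k_*)$ reads

$$t\,r(\hat f^{(t)})-(t-1)\,r(\hat f^{(t-1)})\le-G_t+\tau_t\ln p_t+\tau_t\ln(1/q_{k_*}), \tag{7}$$

where $G_t=(\alpha-t\mu)\|m\|^2+t\mu\|h_t-m\|^2$. Sum over $t\le\ell$ and add $2\xi^\top(h_1+\dots+h_\ell)$ to both sides:

$$\ell nR(\hat f^{(\ell)})\le20C_\ell\ln\frac1{q_{k_*}}+\sum_{t=1}^\ell X_t,\qquad X_t=2\xi^\top h_t-G_t+\tau_t\ln p_t . \tag{8}$$

**Identifying the terms.** For $t\ge3$ we have $t\mu=\alpha\nu$ and $1/\tau_t=\alpha\nu(1-\nu)$, so $G_t=\alpha\|m-\nu h_t\|^2+\|h_t\|^2/\tau_t$. Hence

$$X_t=\tau_tZ_t-\alpha\|m-\nu h_t\|^2\le\tau_tZ_t,\qquad Z_t:=Z(h_t/\tau_t,\ p_t). \tag{9}$$

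For the first two stages, $\tau_1=20$, $\tau_2=10$, $G_1=0$ and $G_2=\frac25\|h_1\|^2+\frac1{10}\|h_2-h_1\|^2$. Hence

$$X_1+X_2=10Z_1+10Z_2,\qquad Z_1:=Z\Big(\frac{h_1}5,\ p_1\Big),\quad Z_2:=Z\Big(\frac{h_2-h_1}{10},\ p_1p_2\Big). \tag{10}$$

Proposition 1 gives $\mathbb Ee^{Z_t}\le1$ for every $t$. For $t\ne2$ the index is a model $j$ with weight $q_j$, and for $t=2$ it is a pair $(j,k)$ with weight $q_jq_k$.

**Averaging.** Let $\bar Z_\ell$ be the average of $Z_1,\dots,Z_\ell$ with weights proportional to $10,10,\tau_3,\dots,\tau_\ell$. These numbers are nonrandom and sum to $20(C_\ell-\frac12)$, so (8)–(10) give

$$\ell nR(\hat f^{(\ell)})\le20\Big[C_\ell\ln\frac1{q_{k_*}}+\Big(C_\ell-\frac12\Big)\bar Z_\ell\Big]. \tag{11}$$

By convexity of the exponential, $\mathbb Ee^{\bar Z_\ell}\le1$. Markov's inequality gives $\bar Z_\ell\le\ln(1/\delta)$ with probability at least $1-\delta$, which proves (3). Also $\mathbb E\bar Z_\ell\le\mathbb Ee^{\bar Z_\ell}-1\le0$, which proves the bound in expectation. Theorem 1 is (3) with $\ell=2$ and $C_2=3/2$. ∎

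### A.2 Proof of Theorem 3

Place the origin at $\bar f$, and compare $Q^{(t)}(\hat k^{(t)})$ with

$$\sum_kw_kQ^{(t)}(k)=\|\alpha m-y\|^2+\mu\|m\|^2+(\mu+t^{-2})V+20c^{(t)}H .$$

The only change in (7) is that the constant $\tau_t\ln(1/q_{k_*})$ becomes $\tau_tH+(t\mu+1/t)V$. So (11) becomes

$$\ell\big(\|\hat f^{(\ell)}-g\|^2-\|\bar f-g\|^2\big)\le B_\ell V+20\Big[C_\ell H+\Big(C_\ell-\frac12\Big)\bar Z_\ell\Big], \tag{12}$$

and (5) follows as before.

Now apply (5) with $2\delta$ in place of $\delta$. We have $B_\ell/\ell\to\nu$ and $C_\ell/\ell\to1/(20\nu(1-\nu))$. Since $\ln(1/(2\delta))<\ln(1/\delta)$, the right side converges to a number strictly below the right side of (6). This proves (6) for large $\ell$. ∎

### A.3 Remark: One Event for All Stages

Inequalities (11) and (12) hold for every outcome, so they can also be combined with a union bound like that of [5].

Let $\varepsilon,\varepsilon'\in(0,1)$ and $x_j=\ln(1/(\varepsilon q_j))$. By (1) and Chernoff's bound, $\xi^\top f_j\le\sqrt{x_j}\,\|f_j\|$ for all $j$, except with probability at most $\sum_je^{-x_j}=\varepsilon$. On this event, for every $j$ and every $s>0$,

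$$Z(sf_j,q_j)\le2s\sqrt{x_j}\,\|f_j\|-s^2\|f_j\|^2+\ln q_j\le\ln(1/\varepsilon).$$

Thus $Z_t\le\ln(1/\varepsilon)$ for all $t\ne2$. By Markov's inequality, $Z_2\le\ln(1/\varepsilon')$ except with probability at most $\varepsilon'$.

Taking $\varepsilon=\varepsilon'=\delta$ shows that, with probability at least $1-2\delta$, (3) and (4) hold for all $\ell\ge2$ at once. The same argument applies to (5).

For $\delta<1/2$, taking $\varepsilon=3\delta/2$ and $\varepsilon'=\delta/2$ gives, with the same probability,

$$\bar Z_\ell\le\ln\frac2{3\delta}+\frac{\ln3}{2C_\ell-1}\qquad\text{for all }\ell\ge2 .$$

The right side has a limit strictly below $\ln(1/\delta)$. By (12), inequality (6) then holds simultaneously for all $\ell$ beyond a nonrandom threshold.
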